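# On the number of minimum excess computations needed to find a prekernel element

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle, Kern and Kuipers showed that an allocation in the intersection of the prekernel and the least core can be computed efficiently from an oracle for the minimum excess. We ask how many oracle calls a deterministic algorithm needs for $n$ players and integer costs of absolute value at most $2^L$. For $20\log n\le L\le 2^{n/9}$, we prove that $\Omega\big(nL/(\log L\cdot\log (nL))\big)$ calls are necessary. This holds even if the prekernel is a single point, equal to the core, and opposite surpluses only have to agree up to an error of 1. We also give a polynomial algorithm that finds an exact element of the intersection with $O(nL)+n^{O(1)}$ calls. The two bounds differ by a factor $O(\log^2L)$ when $n^C\le L\le 2^{n/9}$, for a suitable constant $C$.

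*Key words and phrases.* Prekernel, least core, nucleolus, oracle complexity, lower bound, cutting plane method.

## 1. Introduction

Many algorithms for cooperative games rely on a subroutine that finds a coalition of minimum excess. Without some such assumption, the nucleolus and the kernel are intractable (see, *e.g.*, Faigle *et al.* [1998] and Greco *et al.* [2011]). With it, Faigle, Kern and Kuipers [2001] compute an allocation in the intersection of the prekernel and the least core in polynomial time. This yields the nucleolus whenever the prekernel meets the core in one point. Their result has been extended to the lexicographic kernel (Faigle *et al.* [2006]) and applied to network bargaining (Bateni *et al.* [2010]). For convex games, Maggiorano *et al.* [2025] obtain a strongly polynomial algorithm. It is natural to ask how far the general theorem can be improved.

We study this question for deterministic algorithms that access the game only through the minimum excess, and we count their calls to this subroutine. Let there be $n$ players, and let the costs be integers of absolute value at most $2^L$. We show that
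$$\Omega\Big(\frac{nL}{\log L\cdot\log(nL)}\Big)$$
calls are needed to find any prekernel element, throughout the range $20\log n\le L\le 2^{n/9}$. In particular, the strongly polynomial bound for convex games does not extend, in this model, to all games whose prekernel is a single core vector. We then show that $O(nL)+n^{O(1)}$ calls suffice for every such integer game. Thus the problem costs about one call per player and per bit.

The closest lower bounds we know concern convex optimization. Nemirovski and Yudin [1983] proved that minimizing a convex function to accuracy $\varepsilon$ takes order $n\log(1/\varepsilon)$ evaluations, and we use their idea of a resisting oracle. Dadush *et al.* [2022] observe that no function of the dimension bounds the number of separation calls of a deterministic algorithm for general linear programs. Neither result applies here, for two reasons. First, the constraints of a game have 0/1 coefficients, and each of them can be inspected with one call. Second, the prekernel is defined by a local condition, so an algorithm may return a point that solves no prescribed convex program. Our construction has to exclude all such points.

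The difficulty in the upper bound is that the prekernel involves $n(n-1)$ surpluses. A cutting plane method that evaluates all of them in each step spends order $n^3L$ calls on a single linear program. We show that, at all but polynomially many scales, one surplus per step is enough. The idea that only polynomially many scales matter is familiar from Vavasis and Ye [1996].

Section 2 fixes the notation, and Section 3 describes the computational model. We construct the hard games in Section 4 and derive the lower bound in Section 5. The algorithm follows in Section 6.

## 2. Basic definitions

A *game* $(N,c)$ has the player set $N=\{0,1,\dots,d\}$, where $n=d+1\ge2$, and a cost function $c:2^N\to\mathbb R$ with $c(\emptyset)=0$. An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=c(N)$, where $x(S)=\sum_{i\in S}x_i$. The *excess* of a coalition $\emptyset\ne S\ne N$ is $e(S,x)=c(S)-x(S)$. We call its negative the *deficit* of $S$. Put
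$$e_{min}(x)=\min_{\emptyset\ne S\ne N}e(S,x),\qquad s_{ij}(x)=\min\{e(S,x)\mid i\in S,\ j\notin S\}.$$
The numbers $s_{ij}(x)$ are the *surpluses*.

The *core* consists of the allocations with $e_{min}(x)\ge0$, and the *least core* of those that maximize $e_{min}$. We call an allocation *$\delta$-symmetric* if
$$|s_{ij}(x)-s_{ji}(x)|\le\delta\quad\text{for all } i\neq j.$$
The *prekernel* $\mathcal K^*(c)$ is the set of 0-symmetric allocations. The prenucleolus lies in $\mathrm{leastcore}(c)\cap\mathcal K^*(c)$, and it equals the nucleolus if the core is non-empty (*cf.* Schmeidler [1969]).

Logarithms are binary and norms are Euclidean.

## 3. Computational assumptions

Let $\mathcal C(n,L)$ be the class of $n$-player games with integer costs of absolute value at most $2^L$. An algorithm is given the integers $n$, $L$ and $c(N)$. In one *call*, it submits an allocation $x$ and receives the number $e_{min}(x)$. This is assumption (CCM) of Faigle *et al.* [2001], used as a black box. The other subroutines of that paper add no power.

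**Lemma 3.1.** *For a game in $\mathcal C(n,L)$, each of the following can be obtained with one call:*

(i) *the surplus $s_{ij}(x)$ of a rational allocation $x$, together with a coalition attaining it;*

(ii) *the cost of a given coalition.*

*Proof:* Let $D$ be a common denominator of $x$. Put $\gamma_i=2^{i-1}$ for $i\ge1$ and $\gamma_0=1-2^d$. The numbers $\gamma(S)$, $\emptyset\ne S\ne N$, are distinct and have absolute value less than $2^{n-1}$. All excesses at $x$ are multiples of $1/D$. Hence rounding $e_{min}(x+2^{-n}\gamma/D)$ to the nearest multiple of $1/D$ gives $e_{min}(x)$, and the remainder identifies a coalition attaining it.

For (i), first add a large integer to $x_i$ and subtract it from $x_j$, so that every minimizing coalition contains $i$ and avoids $j$. For (ii), use an allocation that is very large on the given coalition and very negative on its complement. ◇

### 3.1. Cutting plane methods

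Section 6 uses two standard deterministic polynomial algorithms. The first is the method of Vaidya [1996].

**(V)** *Let $f$ be a convex function with Lipschitz constant $K$ on a ball of radius $R$ in a rational affine space of dimension $e\geq 1$, and let $0<\varepsilon<1$. Then $f$ can be minimized over the ball, up to an error $\varepsilon KR$, with $O(e\log(2e/\varepsilon))$ evaluations of $f$ and a subgradient.*

The second is the central-cut ellipsoid method (Grötschel *et al.* [1993], Theorem 3.2.1), which we use as a *guessing procedure* in a rational subspace $D\subseteq\mathbb R^d$. Its *guess* is the current center $q\in D$. We may assume $\|q\|\le d$, since any other center can be cut off at once. The guess is kept until it is *refuted* by a non-zero vector $u\in D$, which serves as the next cut. The usual volume argument gives:

**(E)** *For $H\ge 2$ there is a number $\nu=O(d^2\log(dH))$ with the following property. Suppose some ball $Q\subseteq\{q'\in D\mid\|q'\|\le d\}$ of radius $1/(2H)$ satisfies $u^T(q'-q)\le0$ for all $q'\in Q$ whenever a guess $q$ is refuted by $u$. Then there are at most $\nu$ refutations.*

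## 4. Games with a one-point prekernel

Our adversary will hide a core vector by raising the costs of the coalitions that the algorithm sees. In general, raising a few costs creates new prekernel elements.

*Example 4.1:* Let $n=6$ and $|A|=3$. Give cost 1 to $A$ and to the six coalitions that differ from $A$ in one player, and cost 0 to all others. The core is $\{0\}$. For $0\le t\le 1/2$, let $x$ equal $t$ on $A$ and $-t$ elsewhere. Then all surpluses equal $-t$, so $x\in\mathcal K^*(c)$. ◇

We now construct games in which this cannot happen. Set $c(N)=0$. For $\emptyset\ne T\subseteq N\setminus\{0\}$, we write $(+1,T)$ for the coalition $T$ and $(-1,T)$ for the coalition $N\setminus T$. The deficit of $(s,T)$ is
$$s\,x(T)-c(s,T).$$
We say that the players of $T$ *occur with sign $s$* in $(s,T)$. So $-s_{i0}(x)$ is the largest deficit of a coalition in which $i$ occurs with sign $+1$, and $-s_{0i}(x)$ is the same for sign $-1$.

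Fix integers $k\ge2$, $r\ge1$ and $M\ge n$ with $r(8k+1)\le n-1$, and put $G=4^k$ and $B=5n^2M$. From $N\setminus\{0\}$ we form $r$ disjoint *gadgets* of $8k+1$ players each. The remaining players of $N\setminus\{0\}$ are *spare*.

A gadget consists of a *root* and two *wings*, indexed by $\sigma=\pm1$. Each wing has *layers* $1,\dots,2k$ of two players each. The root alone forms layer 0 of both wings. A player in layer $\ell$ of wing $\sigma$ has *orientation* $o_i=\sigma(-1)^\ell$. In particular, the root has orientation $\sigma$ when it is viewed in wing $\sigma$.

The root has weight $w_i=1$, and a player in layer $\ell\ge1$ has weight $w_i=(-1)^\ell2^{\ell-1}$. Each wing $\sigma$ has two kinds of special coalitions.

- The *link* of a player $i$ in layer $\ell\ge1$ is $(-o_i,T)$, where $T$ consists of $i$ and all of layer $\ell-1$. Note that $w(T)=0$.
- Mark one player in each of the layers $2,4,\dots,2k-2$. A *menu* is a coalition $(\sigma,T)$, where $T$ consists of layer $2k$ and any set of marked players. The wing has $2^{k-1}$ menus, and their weights $w(T)$ are distinct integers in $[G,2G)$.

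Give each gadget $g$ a *parameter* $t_g\in[0,M/G]$. A game is *admissible* for $t=(t_g)$ if its costs are as follows.

1. Every link costs 0.
2. A menu $(\sigma,T)$ of gadget $g$ costs at least $\sigma w(T)t_g$ and at most $B$. Every wing has an *exact* menu, *i.e.*, one whose cost equals this lower bound.
3. The coalitions $(\pm1,\{i\})$ cost 0 if $i$ is spare, and $M$ otherwise.
4. All other coalitions $\emptyset\neq S\ne N$ cost $B$.

Define the allocation $x^*$ by $x^*_i=w_it_g$ for $i$ in gadget $g$, and $x_i^*=0$ for spare $i$. Then $|x_i^*|\le M$ for $i\ne0$, and $x^*$ lies in the core of every admissible game. Writing $y=x-x^*$, we therefore have
$$\text{deficit of }(s,T)\text{ at }x\ \le\ s\,y(T),\tag{4.1}$$
with equality for links and exact menus.

**Lemma 4.1.** *Let $0\le\delta\le1$. Every $\delta$-symmetric allocation $x$ of an admissible game satisfies $e_{min}(x)\ge-2n\delta$.*

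*Proof:* Let $h=-e_{min}(x)$ be the largest deficit, and suppose $h>2n\delta$. We construct coalitions $P_0,P_1,\dots,P_n$ such that $P_j$ has deficit at least $h-j\delta>h/2$.

Let $P_0$ have deficit $h$. Given $P_j=(s,T)$, use (4.1) to choose a *witness* $i\in T$ with
$$s\,y_i>h/(2n).$$
If $j<n$, then $|s_{i0}(x)-s_{0i}(x)|\le\delta$ provides a coalition $P_{j+1}=(-s,T')$ with $i\in T'$ and deficit at least $h-(j+1)\delta$.

We claim that $P_{j+1}$ is a link or a menu. By (4.1), $T'\ne\{i\}$. Suppose that $P_{j+1}$ falls under rule 4. Rule 3 gives $|x_l|\le M+h$ for all $l\ne0$. Since $P_{j+1}$ has positive deficit, we get $B<n(M+h)$, and so $h>4nM$. Therefore
$$s\,x_i\ge s\,y_i-M>M\ge n\delta.$$
No cost exceeds $B$, so deleting $i$ from $T'$ raises the deficit by more than $n\delta$, to a value above $h$. This contradiction proves the claim.

Give the link of a player in layer $\ell$ the *rank* $\ell$, and give menus the rank $2k+1$. Let $P_j$ be a link or a menu of wing $\sigma$, with witness $i$. There are three cases.

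(a) *$i$ occurs against its orientation.* Then $P_j$ is the link of $i$. In $P_{j+1}$, the player $i$ occurs with its orientation. So $P_{j+1}$ belongs to the same wing and has higher rank.

(b) *$i$ occurs with its orientation and lies in a layer $\ell\ge1$.* Then $P_{j+1}$ is the link of $i$. Since $o_iy_i>0$, the witness of $P_{j+1}$ is not $i$. It therefore lies in layer $\ell-1$, and it occurs with its orientation.

(c) *$i$ is the root.* Then $\sigma y_i>0$. The root occurs in $P_{j+1}$ with sign $-\sigma$, so $P_{j+1}$ belongs to the other wing of the same gadget.

Starting anywhere in a wing, the sequence makes at most $2k$ steps of type (a), then at most $2k$ steps of type (b), and then reaches case (c). Starting from $P_1$, case (c) thus occurs in both wings of one gadget by the index $8k+2\le n$. The root $i$ of this gadget satisfies both $y_i>0$ and $y_i<0$, which is impossible. ◇

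**Lemma 4.2.** *In an admissible game, let $e_{min}(x)\ge-\eta$, where $\eta\ge0$. Then the root $i$ of every gadget $g$ satisfies $|x_i-t_g|\le2\eta$. If $\eta=0$, then $x=x^*$.*

*Proof:* Fix a wing $\sigma$ and put $u_l=o_ly_l$ for its players $l$. For the root $i$, this means $u_i=\sigma y_i$. The link of a player $l$ in layer $\ell\geq 1$ gives
$$u_l\ge u(\text{layer }\ell-1)-\eta.\tag{4.2}$$
If $u_i>2\eta$, induction gives $u_l>\eta$ throughout the wing. An exact menu then has deficit greater than $\eta$, a contradiction. So $\sigma y_i\le2\eta$ for both values of $\sigma$.

Now let $\eta=0$. Then $u_i=0$, and (4.2) gives $u\ge0$ on the wing. An exact menu forces $u=0$ on layer $2k$, and (4.2) then forces $u=0$ on all lower layers. Spare players receive 0 by rule 3. ◇

Since the prekernel is non-empty, the two lemmas yield:

**Proposition 4.1.** *Every admissible game satisfies $\mathcal K^*(c)=\mathrm{core}(c)=\{x^*\}$. Moreover, if $x$ is 1-symmetric and $i$ is the root of gadget $g$, then $|x_i-t_g|\le4n$.* ◇

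## 5. The lower bound

Let $n$ be sufficiently large and $20\log n\le L\le2^{n/9}$. Choose
$$k=\lceil\log L\rceil+1,\qquad r=\Big\lfloor\frac{n-1}{8k+1}\Big\rfloor,\qquad \Lambda=\lfloor L/2\rfloor,\qquad M=2^\Lambda G,\qquad F=32r\,8^k.$$
Then $r\ge1$, $r=\Omega(n/\log L)$ and $M\ge n$. From $L\le 2^{k-1}\le 2L$ we obtain $F\le2^{11}nL^3$ and
$$B\le2^L,\qquad 2^{k-1}>\Lambda,\qquad \Lambda-\log(nF)\ge L/4.\tag{5.1}$$

The adversary keeps a compact interval $I_g$ for each gadget, initially $[0,2^\Lambda]$. A gadget is *open* if its interval has length $|I_g|\ge nF$. Otherwise its interval will be a single integer. The adversary also keeps a list of *frozen* menus with fixed integer costs, initially empty.

For $t\in\prod_gI_g$, let $c_t$ be the game that obeys rules 1, 3 and 4, gives the frozen menus their fixed costs, and makes all other menus exact. The adversary maintains the following invariant.

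**(I)** *For every $t\in\prod_gI_g$, the game $c_t$ is admissible for $t$ and agrees with all answers given so far.*

**Lemma 5.1.** *Every call can be answered so that (I) is preserved, at most one interval has its length divided by $F$, and all other lengths are multiplied by $1-1/(2r)$.*

*Proof:* Let $x$ be the submitted allocation. Obtain $I_g^-$ from $I_g$ by removing a piece of length $|I_g|/(4r)$ at each end. Let $\mu$ be the largest deficit at $x$, taken over all coalitions and all games $c_t$ with $t\in\prod_gI_g^-$.

Suppose first that $\mu$ is attained by a coalition that is not an unfrozen menu of an open gadget. Its deficit is the same for all $t$ under consideration. We answer $-\mu$ and replace each $I_g$ by $I_g^-$.

Otherwise, $\mu$ is attained by an unfrozen menu of an open gadget $g$. The deficits of the unfrozen menus of $g$ are affine functions of $t_g$. There are at most $2^k$ of them, and their slopes are distinct non-zero integers of absolute value less than $2G$. Let $\varphi$ be their maximum.

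One of these functions attains $\mu$ at an endpoint of $I_g^-$ and increases beyond it. Hence $\varphi\ge\mu$ on one of the two removed pieces. This piece contains an interval $J$ of length
$$\lambda=\frac{|I_g|}{4r\,2^k}\ge8$$
on which $\varphi$ is the deficit of a single menu $P=(\sigma,T)$. Let $\tau$ be the midpoint of $J$. The slope of $P$ differs by at least 1 from 0 and from all other slopes. So $\mu\le\varphi(\tau)-\lambda/2$, and every other unfrozen menu of $g$ has deficit at most $\varphi(\tau)-\lambda/2$ at $\tau$.

Freeze $P$ at the cost $\lceil\sigma w(T)\tau+\lambda/4\rceil$, which has absolute value at most $3M\le B$. The deficit of $P$ becomes a constant
$$\mu'\ge\varphi(\tau)-\lambda/4-1\ge\varphi(\tau)-3\lambda/8.$$
Replace $I_g$ by the interval with midpoint $\tau$ and length $\lambda/(8G)=|I_g|/F$. Replace every other $I_{g'}$ by $I_{g'}^-$.

On the new $I_g$, the exact cost of any menu differs from its value at $\tau$ by at most $\lambda/8$. Hence the frozen cost of $P$ obeys rule 2, and the unfrozen menus of $g$ have deficit at most $\varphi(\tau)-3\lambda/8\le\mu'$. All remaining coalitions have deficit at most $\mu\le\mu'$. So $-\mu'$ is the correct answer for all remaining $t$.

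Finally, each freezing divides the length of an open interval by $F\ge2$. A gadget therefore has at most $\Lambda$ frozen menus. By (5.1), each wing keeps an exact menu. ◇

After each answer, the adversary replaces every interval whose length has just dropped below $nF$ by an integer in it. Such an integer exists, because the length is still at least $n$. Consider the potential
$$\Psi=\sum_{g\text{ open}}\log\frac{|I_g|}{nF}.$$
Initially $\Psi\ge rL/4$, by (5.1). Since $(1-1/(2r))^r\ge1/2$, one call lowers $\Psi$ by at most $1+\log F$.

Suppose the algorithm outputs $x$ after fewer than $rL/(4+4\log F)$ calls. Then some gadget $g$ is still open. Its interval has length at least $nF>8n+2$, so it contains an integer $t_g$ at distance more than $4n$ from the coordinate of $x$ at the root of $g$. Choose integers in the other intervals arbitrarily.

The resulting game $c_t$ lies in $\mathcal C(n,L)$ and agrees with all answers. By Proposition 4.1, $x$ is not 1-symmetric in this game. We have proved:

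**Theorem 5.1.** *Let $n$ be sufficiently large and $20\log n\le L\le2^{n/9}$. Suppose a deterministic algorithm finds a 1-symmetric allocation for every game in $\mathcal C(n,L)$ whose prekernel and core are the same single point. Then, on some such game, it makes*
$$\Omega\Big(\frac{nL}{\log L\cdot\log(nL)}\Big)$$
*calls. In particular, this bound holds for computing a prekernel element or the nucleolus of these games.* ◇

Taking $L=\lfloor2^{n/9}\rfloor$ shows that any deterministic bound depending on $n$ alone is at least of order $2^{n/9}/n$.

## 6. Computing an element in $\mathcal K^*(c)$ with few calls

Now let $(N,c)\in\mathcal C(n,L)$ be arbitrary. We identify an allocation with $z=(x_1,\dots,x_d)\in\mathbb R^d$. Number the ordered pairs of players by $a=1,\dots,m$, where $m=n(n-1)$. For $a=(i,j)$, write
$$U_a(z)=-s_{ij}(x)=\max_{p\in \mathcal P_a}\,(p^Tz-\beta_p),$$
where $\mathcal P_a\subseteq\{0,\pm1\}^d$ and the $\beta_p$ are integers. By Lemma 3.1, one call gives $U_a(z)$ and a maximizing $p$. Let $U_{[1]}(z)\ge\dots\ge U_{[m]}(z)$ be the same values in sorted order.

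We first replace the sequence of linear programs of Faigle *et al.* [2001] by a single convex function, as Kohlberg [1972] did for the nucleolus. We use the following fact from Section 4 of Faigle *et al.* [2001]. If $x\notin\mathcal K^*(c)$, then a transfer that equalizes two opposite surpluses does not decrease $e_{min}$, and it strictly decreases
$$\psi=\sum_{j=1}^m2^{m-j}U_{[j]}.$$

**Lemma 6.1.** *From $n$ one can compute, in time polynomial in $n$, integers $\omega_1\ge\dots\ge\omega_m>0$, a vector $\kappa\in\mathbb Z^d$ and an integer $H$ with the following properties. The convex function*
$$\Phi(z)=\sum_j\omega_jU_{[j]}(z)+\kappa^Tz$$
*is $H$-Lipschitz and has a unique minimizer $z^*$. This point lies in $\mathrm{leastcore}(c)\cap\mathcal K^*(c)$, has a common denominator at most $H$, and satisfies*
$$\Phi(z)-\Phi(z^*)\ge\|z-z^*\|/H\quad\text{for all }z.\tag{6.1}$$

*Proof:* Let $f$ be a maximum of finitely many affine functions with integer gradients of norm at most $\Gamma\geq 1$, and suppose $f$ attains its minimum. Hoffman's error bound (*cf.* Schrijver [1986], Theorem 10.5) and Hadamard's inequality give
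$$\mathrm{dist}(z,\arg\min f)\le d^2\Gamma^d\,(f(z)-\min f).\tag{6.2}$$
Consequently, if $f'$ is $\Gamma'$-Lipschitz and $K>d^2\Gamma^d\Gamma'$, then the minimizers of $Kf+f'$ are the minimizers of $f'$ on $\arg\min f$.

Apply this first to $f=U_{[1]}$ and $f'=\psi$, with an integer $K$. The minimizers of $f_1=KU_{[1]}+\psi$ are the minimizers of $\psi$ on the least core. They form a polytope, which lies in $\mathcal K^*(c)$ by the fact quoted above.

The function $f_1$ has integer gradients of norm at most some integer $\Gamma_1=2^{n^{O(1)}}$. So each edge of this polytope is parallel to an integer vector with entries of absolute value at most $\Gamma_1^d$. With $T=2\Gamma_1^d$, the vector $\kappa=(1,T,\dots,T^{d-1})$ is orthogonal to no edge. A second application, with $f=f_1$ and $f'(z)=\kappa^Tz$, gives a function $\Phi$ with a unique minimizer.

The gradients of $\Phi$ have norm $2^{n^{O(1)}}$, so (6.1) follows from (6.2). The point $(z^*,\Phi(z^*))$ is a vertex of the epigraph of $\Phi$, and Cramer's rule bounds its denominator. ◇

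We may assume $H\ge(d+1)(2\sqrt d)^d$. Note that $\log H=n^{O(1)}$ does not depend on $L$.

**Lemma 6.2.**

(i) *Given $z$ with $\|z-z^*\|\le R$, and $0<R'\le R$, a point $\mathrm{REFINE}(z,R,R')$ within distance $R'$ of $z^*$ can be found with $O(md\log(HR/R'))$ calls.*

(ii) *There is a procedure $\mathrm{TEST}(y,\rho)$ with $O(md\log H)$ calls that accepts if $\|y-z^*\|\le\rho/(4H^2)$ and rejects if $\|y-z^*\|>\rho$.*

*Proof:* Evaluating $\Phi$ and a subgradient takes $m$ calls. So (i) follows from (V) and (6.1).

For (ii), let $y'$ minimize $\Phi$ on the ball of radius $\rho$ around $y$, up to an error $\rho/(2H)$. Accept if $\Phi(y)-\Phi(y')<\rho/(2H)$. If $\|y-z^*\|\le\rho/(4H^2)$, this difference is at most $\rho/(4H)$. If $\|y-z^*\|>\rho$, then a step of length $\rho$ towards $z^*$ lowers $\Phi$ by at least $\rho/H$, by convexity and (6.1). In that case the test rejects. ◇

REFINE spends order $md$ calls per bit. To reduce this to order $d$, we work in *rounds* of
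$$b=m^2d\lceil\log H\rceil$$
bits. A round starts with a point $z$ such that $\|z-z^*\|\le R$. It ends with a point within distance $R'=2^{-b}R$ of $z^*$.

The *slack* of $p\in \mathcal P_a$ is $\mathrm{sl}_a(p)=U_a(z^*)-(p^Tz^*-\beta_p)\geq 0$. Let $X_a(t)$ be the set of $p\in\mathcal P_a$ with slack at most $t$. Let $V_a(t)$ be the linear span of the differences of its elements. Comparison with a vector of slack 0 shows that
$$\text{every }p\text{ attaining }U_a(y)\text{ lies in }X_a\big(2\sqrt d\,\|y-z^*\|\big).\tag{6.3}$$

Call a round *calm* if $V_a(R')=V_a(2^bR)$ for all $a$. The sum of the dimensions of the $V_a(t)$ is monotone in $t$ and at most $md$, and each change affects at most two rounds. Hence all but at most $2md$ rounds are calm.

The next lemma adapts the computation of an affine hull by linear optimization (Edmonds *et al.* [1982]).

**Lemma 6.3.** *At the start of a round, $O(d^2)$ calls yield a subspace $W_a$ with $V_a(R')\subseteq W_a\subseteq V_a(2^bR)$.*

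*Proof:* Start with $W_a=\{0\}$. Throughout, $W_a$ will be spanned by integer vectors of norm at most $2\sqrt d$. By Cramer's rule, $W_a^\perp$ has an integer basis of vectors $u$ with $\|u\|\le H$.

For each such $u$, obtain vectors $p^\pm$ attaining $U_a(z\pm4dRu)$. If $u^T(p^+-p^-)\ne0$ for some $u$, add $p^+-p^-$ to $W_a$ and repeat. Otherwise stop. Since $2^b\ge10d^2H$, (6.3) shows that $W_a\subseteq V_a(2^bR)$.

For $p\in X_a(R')$, the choice of $p^+$ gives
$$4dR\;u^T(p-p^+)\le2\sqrt d\,R+R'<4dR.$$
By integrality, $u^Tp\le u^Tp^+$. In the same way, $u^Tp\ge u^Tp^-$. When the procedure stops, $u^Tp$ is therefore constant on $X_a(R')$ for every basis vector $u$. Hence $V_a(R')\subseteq W_a$. ◇

Put $Y_0=\{0\}$ and $Y_a=W_1+\dots+W_a$, and let
$$D_a=Y_a\cap Y_{a-1}^\perp\quad(1\le a\le m),\qquad D_{m+1}=Y_m^\perp.$$
These spaces form an orthogonal decomposition of $\mathbb R^d$. Let $\pi_a$ be the orthogonal projection onto $D_a$.

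We try to locate $\pi_az^*$ using only the single function $U_a$. This works if we know a point $q_a$ well inside the convex hull of $\pi_aX_a(R')$. We guess such a point, and each failure will refute a guess. Put $A=24dH$.

**Algorithm FEWCALLS:**

**(0)** *(Initialization)* Set $z:=0$ and $R:=4d\,2^L$.

**(1)** *(Round)* While $R\ge1/(2H^2)$, set $R':=2^{-b}R$ and $\rho:=20H^4A^mR'$, and do the following.

- **(1.1)** Compute $W_1,\dots,W_m$. In the first round, or if one of these spaces has changed, start a new guessing procedure in every non-zero $D_a$, $a\le m$. Let $q_a$ be the current guess, with $q_a=0$ if $D_a=\{0\}$.
- **(1.2)** Set $y^0:=z$. For $a=1,\dots,m$, set $y^a:=y^{a-1}+v_a$, where $v_a$ minimizes $U_a(y^{a-1}+v)-q_a^Tv$ over $\{v\in D_a\mid\|v\|\le R\}$ up to an error $R'$.
- **(1.3)** For each $a$, obtain $p_a$ attaining $U_a(y^m)$. In the formula for $\Phi(y^m+v)$, replace $U_a(y^m+v)$ by $U_a(y^m)+p_a^Tv$. Without further calls, minimize the result over $\{v\in D_{m+1}\mid\|v\|\le R\}$ up to an error $R'$. Set $y:=y^m+v$.
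- **(1.4)** If $\mathrm{TEST}(y,\rho)$ accepts, set $z':=\mathrm{REFINE}(y,\rho,R')$.
- **(1.5)** Otherwise the round *fails*. Set $z':=\mathrm{REFINE}(z,R,R')$ and $u_a:=\pi_a(y^m-z')$. Take the first $a\le m$ with $\|u_a\|>A^aR'$, if there is one, and refute $q_a$ by $u_a$. Restart this guessing procedure if it has now received $\nu+1$ refutations.
- **(1.6)** Set $z:=z'$ and $R:=R'$.

**(2)** *(Output)* Round each coordinate of $z$ to the nearest rational with denominator at most $H$.

The allocation that charges $c(N)$ to one player has $e_{min}\ge-2^{L+1}$. Applying this bound to the coalitions $\{i\}$ and $N\setminus\{i\}$ shows that least core vectors satisfy $|x_i|\le4\cdot2^L$. So $\|z-z^*\|\le R$ holds initially. By Lemma 6.2 it holds after every round, whatever the guesses are. The output is therefore $z^*$. It remains to count the failures.

**Lemma 6.4.** *If a calm round fails, then some guess $q_a$ is refuted, and*
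$$u_a^T(\pi_ap-q_a)\le\|u_a\|/(2H)\quad\text{for all }p\in X_a(R').$$

*Proof:* All points considered in steps (1.2) and (1.3) lie within distance $2dR$ of $z^*$. By (6.3), at any such point $\xi$,
$$U_a(\xi)=U_a(z^*)+\max_{p\in X_a(2^bR)}\big(p^T(\xi-z^*)-\mathrm{sl}_a(p)\big).\tag{6.4}$$
Since the round is calm, all vectors $p$ in this maximum have the same component orthogonal to $W_a$. In particular, the replacement in step (1.3) is exact.

Put $\Delta_a=\pi_a(y^m-z^*)$, so that $\|\Delta_a-u_a\|\le R'$. Suppose that $\|u_a\|\le A^aR'$ for all $a\le m$. Then $\sum_{a\le m}\|\Delta_a\|\le4A^mR'$. The choice $v=\pi_{m+1}(z^*-z)$ is feasible in step (1.3), and it leads to a point within $4A^mR'$ of $z^*$. Hence
$$\Phi(y)-\Phi(z^*)\le5HA^mR'.$$
By (6.1), $\|y-z^*\|\le\rho/(4H^2)$, so the test would have accepted.

Thus there is a first $a$ with $\|u_a\|>A^aR'$. Write
$$y^{a-1}-z^*=e+f+g,\qquad e\in Y_{a-1},\quad f\in D_a,\quad g\in Y_a^\perp.$$
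Here $e=\sum_{j<a}\Delta_j$, so $\|e\|\le4A^{a-1}R'$. Also $f=\pi_a(z-z^*)$, so $\|f\|\le R$ and $f+v_a=\Delta_a$. The number $\alpha=U_a(z^*)+p^Tg$ is the same for all $p\in X_a(2^bR)$. For $p\in X_a(R')$, formula (6.4) gives
$$U_a(y^{a-1}-f)\le\alpha+\sqrt d\,\|e\|,$$
$$U_a(y^{a-1}+v_a)\ge\alpha-\sqrt d\,\|e\|+p^T\Delta_a-R'.$$
The vector $-f$ was feasible in step (1.2). The choice of $v_a$ therefore implies
$$(p-q_a)^T\Delta_a\le2\sqrt d\,\|e\|+2R'.$$
Since $\|p-q_a\|\le2d$, we conclude that
$$(p-q_a)^Tu_a\le8\sqrt d\,A^{a-1}R'+2R'+2dR'\le12d\,A^{a-1}R'\le\|u_a\|/(2H).$$
Finally, $p^Tu_a=(\pi_ap)^Tu_a$, because $u_a\in D_a$. ◇

**Lemma 6.5.** *The number of failing rounds is bounded by a polynomial in $n$ alone.*

*Proof:* Consider a maximal run of consecutive calm rounds. The spaces $W_a$ and $D_a$ are constant during the run. Fix $a\le m$ with $e=\dim D_a\ge1$, and let $X$ be the set $X_a(R')$ of the last round of the run.

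The space $Y_{a-1}$ has an integer basis of vectors of norm at most $2\sqrt d$. Extend it to a basis of $Y_a$ by differences $p_1-p_0,\dots,p_e-p_0$ of elements of $X$. The Gram determinant of the extended basis is at least 1. So the simplex with vertices $\pi_ap_0,\dots,\pi_ap_e$ has volume at least $(2\sqrt d)^{-\dim Y_{a-1}}/e!$.

Each facet of this simplex has volume at most $(2\sqrt d)^{e-1}/(e-1)!$. The inradius is $e$ times the volume divided by the total facet volume. It is therefore at least $(2\sqrt d)^{-d}/(d+1)\ge1/H$. Let $Q\subseteq D_a$ be the ball of radius $1/(2H)$ around the incenter.

Suppose $q_a$ is refuted by $u_a$ in some round of the run. The set $X_a(R')$ of that round contains $X$. For $q'\in Q$, the point $q'+u_a/(2H\|u_a\|)$ lies in the simplex. Lemma 6.4 then gives $u_a^T(q'-q_a)\le0$.

By (E), a guessing procedure started during the run receives at most $\nu$ refutations in it. A procedure started earlier receives at most $\nu+1$ before it is restarted. So the run contains at most $m(2\nu+1)$ failures. There are at most $2md+1$ runs, and at most $2md$ rounds that are not calm. ◇

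We can now count the calls. By (V), step (1.2) takes
$$\sum_{a\le m}O(b\dim D_a)=O(db)$$
calls. By the choice of $b$, steps (1.1), (1.3) and (1.4) take $O(b)$ calls together. There are $L/b+O(1)$ rounds, so these four steps use $O(dL+db)$ calls in total. Step (1.5) takes $O(mdb)$ calls, and by Lemma 6.5 it is executed $n^{O(1)}$ times.

All other computations are rational linear algebra, the methods (V) and (E), and continued fractions. If each approximate minimization is run with half its stated error, its result can be rounded to a feasible point whose size is bounded by a fixed polynomial in $n$ and $L$. The running time is thus polynomial, and we obtain:

**Theorem 6.1.** *There is a deterministic algorithm that computes an allocation in $\mathrm{leastcore}(c)\cap\mathcal K^*(c)$ for every game in $\mathcal C(n,L)$, with $O(nL)+n^{O(1)}$ calls and in time polynomial in $n$ and $L$.* ◇

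**Corollary 6.1.** *There is a constant $C$ such that the following holds for large $n$ and $n^C\le L\le2^{n/9}$. The optimal worst-case number of calls of a deterministic algorithm on $\mathcal C(n,L)$ lies between $\Omega(nL/\log^2L)$ and $O(nL)$ for each of these tasks:*

(i) *finding an element of $\mathcal K^*(c)$;*

(ii) *finding an element of $\mathrm{leastcore}(c)\cap\mathcal K^*(c)$;*

(iii) *finding the nucleolus, given that $\mathrm{core}(c)\cap\mathcal K^*(c)$ is a single point.* ◇

## 7. Open problems and remarks

The additive polynomial in Theorem 6.1 has high degree, so the constant $C$ is large. If the least core is a single point, as in Section 4, one can apply (V) directly to $U_{[1]}=-e_{min}$. By (6.2) and Cramer's rule, $O(n(L+n\log n))$ calls then suffice. For such games, Theorem 5.1 is sharp up to a factor $O(\log^2L)$ already when $L\ge n\log n$. We do not know the best additive term for general games, or which of the logarithmic factors are necessary.

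Theorem 6.1 assumes integer costs. Rational costs with a known common denominator reduce to this case by scaling. With unrelated denominators the solution may have many more bits than any single cost, and we do not claim the same bound.

Theorem 5.1 concerns deterministic algorithms with black-box access. The adversary leaves at least half of the menus of each wing exact, so a few random cost queries would reveal the parameter of a gadget with high probability. The theorem also does not restrict algorithms that read an explicit description of the game, such as the graph of a spanning tree game.
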